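\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Fast halfspace depth queries]{Fast approximate queries for the halfspace depth of a point in a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The halfspace depth of a point in a convex body $K\subset\R^d$ is the least fraction of $K$ lying in a halfspace that contains the point. In fixed dimension, Gupta and Narayanan approximate depths above $\eps$ to relative error $\eps$ with storage $O(\eps^{-(5d+1)/2})$ and query time $O(\eps^{-2}\ln^2(1/\eps))$.

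We give a data structure with storage $O(\eps^{-3})$ in every fixed dimension. Its query time is $O(\ln(1/\eps))$ on average over the points of $K$. The worst-case time is $O(\ln(1/\eps))$ if $K$ is centrally symmetric, and $O(\eps^{-2+4/(d+1)})$ in general. For a well-rounded body, a randomized algorithm builds the structure from a membership oracle in time $O(\eps^{-7})$.

We also reduce exact polytope membership with integer data to approximate depth in nearly spherical bodies. Under the Orthogonal Vectors Hypothesis, it follows that the best worst-case query exponent tends to $2$ as $d\to\infty$, when the preprocessing time is $O(\eps^{-C})$ for any fixed $C\ge7$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Membership and depth in convex bodies}
Approximate membership in a convex body $K\subset\R^d$ is well understood. With an error of $\eps$ times the diameter, it can be decided in time $O(\ln(1/\eps))$ using storage $O(\eps^{-(d-1)/2})$. This is due to Arya, da Fonseca, and Mount \cite{AFM17}. Abdelkader and Mount \cite{AM24} later reached the same bounds by a walk in the Hilbert geometry of $K$.

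Halfspace (or Tukey) depth refines membership by measuring how central a point is. For an open convex body $K$, with volume denoted by $|\cdot|$, it is given by
\[
D_K(q)=\frac{v_K(q)}{|K|},\qquad v_K(q)=\min\{|K\cap H|:H\text{ is a closed halfspace containing }q\}.
\]
The sets $K_\de=\{D_K\ge\de\}$ are the depth-trimmed regions of statistics and the floating bodies of convex geometry; see \cite{BL88,NSW19}.

\subsection{The approximate depth query problem}\label{SS:ADQ}
Let $\eps\in(0,1/3)$. The \emph{$\eps$-approximate depth query} ($\eps$-ADQ) of Gupta and Narayanan \cite{GN} takes a point $q\in\R^d$. It must return $\mathfrak D(q)=\eps$ if $D_K(q)\le\eps$, and otherwise a value with
\[
(1-\eps)D_K(q)\le\mathfrak D(q)\le(1-\eps)^{-1}D_K(q).
\]
They achieve storage $O(\eps^{-(5d+1)/2})$ and query time $O(\eps^{-2}\ln^2(1/\eps))$. They do not treat preprocessing, and they leave open whether their bounds are sharp.

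Small storage alone is easy to obtain. A random sample of $n=O(\eps^{-3}\ln(1/\eps))$ points of $K$ determines all the answers \cite{LLS01,HS11}, but the standard algorithms for depth in a sample take about $n^{d-1}$ steps \cite{DM16}. Fast queries alone are also easy, by tabulating $D_K$ on a fine grid. For centrally symmetric bodies, Anderson and Rademacher \cite{AR20} test weak membership in $K_\de$ from samples, in time polynomial in $d$, $1/\de$, and $1/\eps$. We ask whether depth can be queried in logarithmic time, like membership, while the exponents of storage and preprocessing stay bounded as $d$ grows.

Throughout, $d\ge2$ is fixed. We use the real RAM with square roots, and we take integer parts only to index arrays. Preprocessing may draw uniform random numbers and call a membership oracle for $K$ at unit cost. A query sees only the data structure. Let $\B$ be the open unit ball centered at the origin $o$. We call $K$ \emph{well rounded} if $\frac1{2d}\B\subset K\subset\frac12\B$. By John's theorem, every convex body has a well-rounded affine image.

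\begin{theorem}\label{T:main}
For every open convex body $K\subset\R^d$ and $\eps\in(0,1/3)$, there is a data structure with storage $O(\eps^{-3})$ that answers every $\eps$-ADQ for $K$ deterministically, within the following times.
\begin{itemize}
\item[$(a)$] The worst-case query time is $O\big(\eps^{-2+\frac4{d+1}}\big)$.
\item[$(b)$] The mean query time is $O(\ln(1/\eps))$ if $q$ is uniformly distributed in $K$, or in any ball of radius $1$ in the Hilbert metric of $K$.
\item[$(c)$] If $K$ is centrally symmetric, a second query algorithm has worst-case time $O(\ln(1/\eps))$.
\end{itemize}
If $K$ is well rounded, the structure can be built from a membership oracle in time $O(\eps^{-7})$, with failure probability at most $\eps$. All constant factors depend only on $d$.
\end{theorem}

Hilbert balls shrink near the boundary, so $(b)$ is a local statement that holds at every depth. For $d\ge8$, the storage is smaller than the bound $\eps^{-(d-1)/2}$ for approximate membership.

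\subsection{The worst case for general bodies}
The gap between $(a)$ and $(c)$ is explained by \emph{exact} polytope membership. In Theorem~\ref{T:red} we show, unconditionally, that $\eps$-ADQs in a body close to a ball can simulate exact membership queries in a lower-dimensional polyhedron with small integer coefficients. For large $d$, this polyhedron may have almost $\eps^{-2}$ facets.

We combine this with the \emph{Orthogonal Vectors Hypothesis} (OVH), taken for bounded-error randomized algorithms in the machine model above. It states that for every $\gamma>0$ there is a $c$ such that no algorithm decides in time $O(n^{2-\gamma})$ whether two given sets of $n$ vectors in $\{0,1\}^{\lceil c\log_2n\rceil}$ contain an orthogonal pair, one vector from each set.

\begin{theorem}\label{T:lower}
Assume OVH, and let $C_0,\gamma>0$. In every sufficiently large dimension $d$, no data structure answers the $\eps$-ADQ for all well-rounded convex bodies with preprocessing time $O(\eps^{-C_0})$ and worst-case query time $O(\eps^{-2+\gamma})$. This holds even if each answer is only required to be correct with probability $2/3$.
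\end{theorem}

Thus, under OVH and with preprocessing time $O(\eps^{-C_0})$ for any fixed $C_0\ge7$, the best worst-case query exponent tends to $2$ as $d\to\infty$. For symmetric bodies, and on average, it is $0$. We do not claim that the exponents in Theorem~\ref{T:main} are optimal for any particular $d$.

\subsection{Our techniques}
We use the walk of \cite{AM24,GN} with ellipsoids of \emph{constant} Hilbert radius. By the comparison of floating bodies with Hilbert balls in \cite{GN}, it ends after $O(\ln(1/\eps))$ steps, in an affine frame where additive error suffices.

In each frame we store the volumes of caps, which are much smoother than the depth. The reason is the classical gain of $(d-1)/2$ derivatives under the Radon transform \cite{Na86}. Since the smoothness grows with $d$, adaptive piecewise polynomial approximation in the manner of Birman and Solomyak \cite{BS67} needs fewer than $\eps^{-2}$ cells, up to a constant factor. For comparison, the table in \cite{MP21} for general point sets has size $O(\eps^{-d})$. To find the cells, we bound the approximation error by averages over thin plates, which can be sampled. This top-down search for large coefficients follows the pattern of \cite{GL89,KM93}.

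A query then minimizes the cap volume over the hyperplanes through $q$, a nonconvex problem. We show that branch and bound visits $O(1)$ cells per level on average. The proof applies the ideas of Minty \cite{Mi62} and Br\o ndsted--Rockafellar \cite{BR65} to the concave function $v_K^{1/d}$. For symmetric bodies we use the theorem of Meyer and Reisner \cite{MR91}, as do Anderson and Rademacher. The lower bound comes from inverting the hemispherical transform with random signs. Spherical harmonics give exponents tending to $2$ in the related size lower bounds of \cite{BLM89,LLW23}.

\subsection{Organization of the paper}
Section~\ref{S:prep} collects the tools. Section~\ref{S:walk} derives Theorem~\ref{T:main} from a local statement, which is proved in Sections~\ref{S:table} and~\ref{S:search}. Section~\ref{S:lower} proves Theorem~\ref{T:lower}. Four auxiliary lemmas are proved in the appendix.

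\section{Mathematical preparation}\label{S:prep}

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Constants depend only on $d$ and on quantities declared to be fixed.

Let $K$ be an open convex body. If the line through distinct $x,y\in K$ meets $\partial K$ at $a$ and $b$, in the order $a,x,y,b$, their Hilbert distance is
\[
d_K(x,y)=\frac12\ln\frac{\|y-a\|\,\|x-b\|}{\|x-a\|\,\|y-b\|}.
\]
This metric is additive along segments. Its open balls are denoted by $B_K(x,r)$. The Macbeath region at $x$ is $M(x)=K\cap(2x-K)$, and $\|\cdot\|_x$ is the norm whose open unit ball is $M(x)-x$.

\begin{lemma}\label{L:facts}
Let $K\subset\R^d$ be an open convex body.
\begin{itemize}
\item[$(a)$] For $u\ne o$, the function $t\mapsto|\{x\in K:\ip ux\le t\}|^{1/d}$ is concave where it is positive. Hence $v_K^{1/d}$ is concave on $K$.
\item[$(b)$] $v_K(x)\asymp|M(x)|$ for $x\in K$.
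\item[$(c)$] $|\{x\in K:D_K(x)\le t\}|\lesssim t^{2/(d+1)}|K|$ for $t>0$.
\item[$(d)$] Let $K$ be centrally symmetric and $0<s\le|K|/2$. Define $h_s(o)=0$, and for $u\neq o$ define $h_s(u)$ by $|\{x\in K:\ip ux\ge h_s(u)\}|=s$. Then $h_s$ is convex.
\item[$(e)$] If $K$ is well rounded, then $d_K(o,x)\le\frac12\ln(1/D_K(x))+O(1)$ for $x\in K$.
\end{itemize}
\end{lemma}

Part $(a)$ follows from the Brunn--Minkowski inequality. For $(b)$ and $(c)$, see \cite{BL88} and the survey \cite{Ba07}. Part $(d)$ is the Meyer--Reisner theorem \cite{MR91}, found independently by Ball. Part $(e)$ is \cite[Theorem~2.8]{GN} with $\de=\min\{D_K(x),D_K(o)\}$, since $D_K(o)\gtrsim1$.

The next lemma is standard.

\begin{lemma}\label{L:norm}
Let $x,y\in K$ and $t=\|y-x\|_x$. Then $d_K(x,y)\ge\frac12\ln(1+t)$. If $t<1$, then
\[
d_K(x,y)\le\frac12\ln\frac{1+t}{1-t}\qquad\text{and}\qquad(1-t)\|\cdot\|_y\le\|\cdot\|_x\le(1+t)\|\cdot\|_y.
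\]
\end{lemma}

For each $x\in K$, choose a linear map $T_x$ with $T_x\B\subset M(x)-x\subset\Lambda T_x\B$, where $\Lambda\ge1$ is a constant. Put $|w|_x=\|T_x^{-1}w\|$, so that $\|w\|_x\le|w|_x\le\Lambda\|w\|_x$. By Lemmas~\ref{L:facts}$(b)$ and~\ref{L:norm},
\begin{equation}\label{E:near}
|y-x|_x\le\tfrac12\quad\Longrightarrow\quad(2\Lambda)^{-1}|\cdot|_x\le|\cdot|_y\le2\Lambda|\cdot|_x\quad\text{and}\quad v_K(y)\asymp|\det T_x|.
\end{equation}
Suppose that $K$ is well rounded and $D_K(x)\gtrsim\de$. The symmetric convex set $M(x)-x\subset\B$ then has volume $\gtrsim\de$, so it contains a ball of radius $\gtrsim\de$ about $o$. For a suitable $\Lambda$, the ellipsoid method computes $T_x$ from the membership oracle in time polynomial in $\ln(1/\de)$; see \cite[Chapter~4]{GLS88}.

Finally, we need to minimize a function that is only comparable to a convex one. The following is a variant of the zeroth-order method of Nemirovski and Yudin \cite{NY83}.

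\begin{lemma}\label{L:min}
Fix an integer $k\ge1$ and $\Gamma\ge1$. Given a cube $P_0\subset\R^k$ and $\eta\in(0,1/3)$, there is an algorithm that uses $O(\ln(1/\eta))$ operations and evaluations of a function $G:P_0\to\R$, and has the following property. Suppose that
\[
\Gamma^{-1}\phi-\eta\le G-v\le\Gamma\phi+\eta
\]
for some unknown $v\in\R$ and some unknown convex $\phi:P_0\to[0,\Gamma]$ that has a zero. Then the least value of $G$ found is at most $v+3\Gamma\eta$.
\end{lemma}

\section{An algorithm for the $\eps$-ADQ}\label{S:walk}

We prove a stronger form of Theorem~\ref{T:main}, in which the depth threshold is independent of the accuracy.

\begin{theorem}\label{T:two}
Fix $\theta\in(0,1]$. For every open convex body $K\subset\R^d$ and $\eps,\de\in(0,1/3)$, there is a data structure with storage
\[
O\Big(\de^{-\frac{d-1}{d+1}}\,\eps^{-\frac{2d}{d+2}-\theta}\Big)
\]
that returns $\de$ if $D_K(q)\le\de$, and a value in $[(1-\eps)D_K(q),D_K(q)]$ otherwise. The query times are those of Theorem~\ref{T:main}$(a)$--$(c)$, plus $O(\ln(1/\de))$. If $K$ is well rounded, the structure can be built in time $O(\de^{-2}+\de^{-1}\eps^{-6})$ with failure probability at most $\de$.
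\end{theorem}

Theorem~\ref{T:main} is the case $\de=\eps$, $\theta=2/(d+1)$. We deduce Theorem~\ref{T:two} from the following local result, whose proof occupies the next two sections.

\begin{theorem}\label{T:local}
Fix $A>0$ and $\theta\in(0,1]$. Let $K\supset\B$ be an open convex body with $v_K\le A$ on $\frac12\B$, and let $\eta,\tau\in(0,1/3)$. There is a data structure with storage $O(\eta^{-2d/(d+2)-\theta})$ that returns $v_K(q)+O(\eta)$ whenever $\|q\|\le1/4$.

Its query time is $O(\eta^{-2+4/(d+1)})$ in the worst case and $O(\ln(1/\eta))$ on average over this ball. If $K$ is centrally symmetric, a second algorithm has worst-case time $O(\ln(1/\eta))$. The structure can be built from a membership oracle in time $O(\eta^{-6}\ln(1/\tau))$, with failure probability at most $\tau$.
\end{theorem}

\subsection{The data structure and the algorithm}
By affine invariance, we may assume that $K$ is well rounded, so $|K|\asymp1$. Put
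\[
E_x=\{y:|y-x|_x\le1/4\}.
\]
Call $x$ \emph{shallow} if $|\det T_x|\le c_0\de$. By \eqref{E:near}, we can choose the constant $c_0$ so that
\begin{equation}\label{E:shallow}
D_K<\min\{\de,D_K(o)\}\ \text{ on $E_x$ if $x$ is shallow},\qquad D_K\gtrsim\de\ \text{ on $E_x$ otherwise}.
\end{equation}

Let $\kappa=1/(40\Lambda^2)$, and fix a finite $\kappa$-net $Z$ in the closed ball of radius $1/4$. We grow a directed graph with vertex set $X$, starting from $X=\{o\}$. Each vertex $x$ that is not shallow is processed once, as follows. For each $y\in x+T_xZ$, look for an $x'\in X$ with $|y-x'|_{x'}\le\kappa$. If there is none, insert $x'=y$ into $X$. In both cases, draw an edge from $x$ to $x'$.

The out-degrees are $O(1)$. If $x$ is not shallow and $p\in E_x$, then $|p-y|_x\le\kappa$ for one of these points $y$. Two applications of \eqref{E:near} show that the corresponding out-neighbor $x'$ satisfies
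\begin{equation}\label{E:step}
|p-x'|_{x'}\le(4\Lambda^2+1)\kappa\le1/8.
\end{equation}

By \eqref{E:near}, each body $T_x^{-1}(K-x)$ satisfies the hypotheses of Theorem~\ref{T:local} with a constant $A$. At each $x\in X$, we store $T_x$ and the local structure for this body, with $\eta$ a small constant times $\eps$. We also store an estimate $V$ of $|K|$ with error at most $\eta$.

A query $q$ maintains a vertex $x$ and a point $p$ of the segment $[o,q]$ with $|p-x|_x\le1/8$. It starts with $x=p=o$ and repeats the following steps.
\begin{itemize}
\item[(i)] If $q\in E_x$, query the local structure at $T_x^{-1}(q-x)$, and multiply its answer by $|\det T_x|/V$ to obtain $\widetilde D$. Return $\max\{\de,\widetilde D/(1+\eps/2)\}$.
\item[(ii)] Otherwise, if $x$ is shallow, return $\de$.
\item[(iii)] Otherwise, move $p$ to the point where $[p,q]$ leaves $E_x$, and replace $x$ by an out-neighbor that satisfies \eqref{E:step}.
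\end{itemize}

\subsection{Analysis: correctness}
In case (i), the local structure estimates a cap volume that is $\asymp1$. Hence $|\widetilde D-D_K(q)|\le\eps D_K(q)/2$, so $\widetilde D/(1+\eps/2)$ lies in $[(1-\eps)D_K(q),D_K(q)]$, and the output is correct. In case (ii), we have $D_K(p)<D_K(o)$ and $p\in[o,q]$. The superlevel sets of $D_K$ are convex, so $D_K(q)\le D_K(p)<\de$.

\subsection{Analysis: storage, preprocessing, and query time}
The ellipsoids $E'_x=\{y:|y-x|_x\le\kappa/(5\Lambda^2)\}$, $x\in X$, are pairwise disjoint. Indeed, if $E'_x$ met $E'_{x'}$, with $x$ inserted after $x'$, then \eqref{E:near} would give $|x-x'|_{x'}\le\kappa$, contrary to the insertion rule. By \eqref{E:near} and \eqref{E:shallow}, we have $D_K\asymp|E'_x|\gtrsim\de$ on $E'_x$. Lemma~\ref{L:facts}$(c)$ therefore gives, for a constant $c>0$,
\[
\#X\lesssim\int_{\{D_K\ge c\de\}}\frac{dy}{D_K(y)}\lesssim\sum_{j\ge0:\ 2^{-j}\ge c\de}2^j\,2^{-2j/(d+1)}\lesssim\de^{-\frac{d-1}{d+1}}.
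\]
So the construction terminates, and the storage is as claimed. The graph is built in time $O(\de^{-2})$, even if every search scans all of $X$. We build the local structures with $\tau$ a small constant times $\de^2$, and we obtain $V$ by sampling. This takes time $O(\#X\,\eps^{-6}\ln(1/\de))=O(\de^{-1}\eps^{-6})$ and fails with probability at most $\de$.

In step (iii), the point $p$ moves by at least $1/8$ in the norm $|\cdot|_x$. By \eqref{E:near} and Lemma~\ref{L:norm}, it covers a Hilbert distance $\gtrsim1$. Its new position has depth $\gtrsim\de$. By Lemma~\ref{L:facts}$(e)$, the walk has $O(\ln(1/\de))$ steps. This gives both worst-case bounds.

For the mean time, let $U$ be $K$ or a ball $B_K(z,1)$. By Theorem~\ref{T:local}, the integral over $q\in U$ of the time spent in step (i) is at most
\[
O(\ln(1/\eps))\sum_{x\in X:\ E_x\cap U\ne\emptyset}|E_x|.
\]
Since $|E_x|\asymp|E'_x|$, the sum is $O(|K|)$. If $U=B_K(z,1)$, then Lemma~\ref{L:norm} shows that each $E_x$ in the sum lies in $B_K(z,2)\subset\{y:\|y-z\|_z<e^4\}$, and that $U\supset\{y:\|y-z\|_z\le1/2\}$. So the sum is $O(|U|)$ in both cases. This proves Theorem~\ref{T:two}, given Theorem~\ref{T:local}.

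\section{A data structure for the volumes of caps}\label{S:table}

Let $K$ be as in Theorem~\ref{T:local}. After decreasing $\eta$ by a constant factor, we may assume that it is a sufficiently small power of $2$. We first discard the distant part of $K$.

\begin{lemma}\label{L:trunc}
There is a constant $R\ge1$ such that $L=K\cap R\B$ has the following property. If a closed halfspace $H$ meets $\frac12\B$ and $|L\cap H|\le A+1$, then $K\cap H=L\cap H$. In particular, $v_L=v_K$ on $\frac12\B$.
\end{lemma}

\begin{proof}
The set $\B\cap H$ contains an open ball of radius $1/4$. If $K\cap H\not\subset R\B$, then $K\cap H$ also contains a point of norm $R$. The convex hull of this point and the ball gives $|L\cap H|\gtrsim R-1$, which is impossible for large $R$. For the last claim, apply this to a halfspace that attains $v_L(q)\le v_K(q)\le A$.
\end{proof}

Write $x=(x',x_d)$, and put $\bar a=(a,1)$ for $a\in\R^{d-1}$. Define
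\[
F(a,b)=|\{x\in L:\ip{\bar a}x\le b\}|,\qquad\Omega=[-1,1]^{d-1}\times[-d,d].
\]
Integration along vertical lines shows that $F$ is $O(1)$-Lipschitz. After one of $2d$ signed permutations of the coordinates, any halfspace whose boundary meets $\B$ has the form $\{\ip{\bar a}x\le b\}$ with $(a,b)\in\Omega$. We call these $2d$ coordinate systems \emph{charts}, and we carry out the construction in each of them.

A \emph{dyadic cube} is a closed cube obtained from the unit cubes tiling $\Omega$ by repeated halving. Let $\err(Q)$ be the distance, in the supremum norm on $Q$, from $F$ to the polynomials of degree at most $d$. The following estimate is the source of all our dimension-free exponents.

\begin{lemma}\label{L:key}
To each dyadic cube $Q$ of side at least $\eta$, one can assign a number $e(Q)\ge0$ with the following properties.
\begin{itemize}
\item[$(a)$] $\err(Q)\lesssim e(Q)+\eta$.
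\item[$(b)$] The sum of $e(Q)^2$ over all dyadic cubes of side $\ell$ is $O(\ell^2)$.
\item[$(c)$] Using the membership oracle, $e(Q)$ can be estimated to within $\eta$, with failure probability at most $\tau'<1/2$, in time $O(\eta^{-4}\ln^5(1/\eta)\ln(1/\tau'))$.
\end{itemize}
\end{lemma}

We describe the structure first, and prove the lemma afterwards.

\subsection{The data structure}
Start with the unit cubes of $\Omega$. Split a cube into its $2^d$ children if its side exceeds $\eta$ and the estimate of $e(Q)$ exceeds $2\eta$. Suppose that all estimates are accurate. Then each split cube has $e(Q)>\eta$. By Lemma~\ref{L:key}$(b)$, the resulting forest has
\begin{equation}\label{E:count}
O\big(\min\{\ell^{-d},\ \ell^2/\eta^2\}\big)
\end{equation}
nodes of side $\ell$. Summing the two geometric series, which meet at $\ell=\eta^{2/(d+2)}$, gives $O(\eta^{-2d/(d+2)})$ nodes in all. A leaf has $e(Q)\le3\eta$ or has side $\eta$. In both cases $\err(Q)\lesssim\eta$.

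At each node $Q$, estimate $F$ to within $\eta$, by sampling, on a regular grid of $(d+1)^d$ points of $Q$. Store the polynomial $p_Q$ of degree at most $d$ in each variable that interpolates these estimates. This interpolation has norm $O(1)$ and reproduces polynomials of degree at most $d$. Hence
\begin{equation}\label{E:pQ}
\sup_Q|F-p_Q|\lesssim\err(Q)+\eta.
\end{equation}

To locate points quickly, let $j=\lceil(\theta/d)\log_2(1/\eta)\rceil$. At each internal node whose level is a multiple of $j$, store an array indexed by its $2^{jd}=O(\eta^{-\theta})$ subcubes $j$ levels down. Each entry points to the deepest node containing that subcube. A leaf containing a given point of $\Omega$ is then found with $O(1)$ lookups. So $F$ can be evaluated to within $O(\eta)$ in constant time, and the storage is as stated in Theorem~\ref{T:local}.

We give each estimate a failure probability of a small constant times $\tau\eta^2$, and we abort if the number of nodes exceeds its bound. The construction then fails with probability at most $\tau$. Since $2d/(d+2)<2$, it takes time $O(\eta^{-6}\ln(1/\tau))$.

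\subsection{Proof of Lemma~\ref{L:key}}
\emph{Step 1: separating the scales.} Fix a piecewise polynomial $\Phi\in C^{2d+1}(\R)$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int t^j\Phi'(t)\,dt=0$ for $1\le j\le d$. On $[-1,1]$, one can take $\Phi'$ to be $(1-t^2)^{2d+1}$ times a suitable polynomial of degree at most $d$. The functions
\[
\psi_0(t)=\Phi(2t)-\Phi(t),\qquad\psi_1=\Phi^{(d+1)}
\]
are of class $C^d$ and supported in $[-1,1]$. Their Fourier transforms are $O(|s|^d)$ as $s\to0$. For $r>0$, put
\[
W_r[g,\psi](a,b)=\int_{\R^d}g(x)\,\psi\Big(\frac{b-\ip{\bar a}x}r\Big)dx,\qquad F_r=W_r[1_L,\Phi].
\]
Then $|F-F_r|\lesssim r$. Also, for multi-indices $\alpha=(\alpha',\alpha_d)$ of order $d+1$,
\[
F_{r/2}-F_r=W_r[1_L,\psi_0],\qquad r^{d+1}\partial^\alpha F_r=W_r[(-x')^{\alpha'}1_L,\psi_1].
\]
Let $\mathcal W$ be the finite set of pairs $(g,\psi)$ on the right-hand sides. If $Q$ has side $\ell$, approximate $F$ on $Q$ by the Taylor polynomial of $F_\ell$ of degree $d$. This gives
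\begin{equation}\label{E:scales}
\err(Q)\lesssim\eta+\sum_{\eta\le r\le\ell}\ \sum_{(g,\psi)\in\mathcal W}\sup_Q|W_r[g,\psi]|,
\end{equation}
where $r$ runs over powers of $2$.

\smallskip
\emph{Step 2: averages over plates.} Fix such an $r$ and a pair $(g,\psi)\in\mathcal W$. Let $w=r/\ell\le1$, and let $\chi$ be the indicator function of $[0,1]^{d-1}$. Define
\[
P_a(y)=\frac1{w^{d-1}r}\int g(x)\,\chi\Big(\frac{x'-y'}w\Big)\psi\Big(\frac{\ip{\bar a}{y-x}}r\Big)dx.
\]
This is a weighted average of $g$ over a plate of width $w$ and thickness about $r$. It vanishes unless $y'\in Y=[-R-1,R+1]^{d-1}$. By Fubini's theorem,
\begin{equation}\label{E:fubini}
W_r[g,\psi](a,b)=r\int_YP_a\big(y',b-\ip a{y'}\big)\,dy'.
\end{equation}
For $\beta=(\beta',\beta_d)\in\{0,1\}^d$, let $P^\beta_a=(\ell\partial_a)^{\beta'}(r\partial_{y_d})^{\beta_d}P_a$. Differentiating and changing variables, we obtain
\begin{equation}\label{E:plate}
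P_a^\beta(y)=\iint g\big(y'+wz,\ y_d-w\ip az-rt\big)\,\chi_\beta(z)\,\psi^{(|\beta|)}(t)\,dz\,dt,
\end{equation}
where $\chi_\beta(z)=(-z)^{\beta'}\chi(z)$.

Write $Q=Q'\times[b_0,b_0+\ell]$ with $Q'=a_0+[0,\ell]^{d-1}$, and let
\[
S_Q=\{y:\ y'\in Y,\ |\ip{\bar a_0}y-b_0|\le d(R+1)\ell\}.
\]
We define nonnegative numbers $e_r(Q)$ and $e(Q)$ by
\[
e_r(Q)^2=\frac r{\ell^{d-1}}\sum_{(g,\psi)\in\mathcal W}\sum_\beta\int_{Q'}\int_{S_Q}P_a^\beta(y)^2\,dy\,da,\qquad e(Q)=\sum_{\eta\le r\le\ell}e_r(Q).
\]

\smallskip
\emph{Step 3: proof of $(a)$.} Every $h\in C^d([0,1]^d)$ satisfies $\sup|h|\le\sum_{\beta\in\{0,1\}^d}\int|\partial^\beta h|$, by iterating the one-dimensional case. We apply this, after scaling, in the variables $(a,y_d)$. For all $a\in Q'$ and all $y$, we get
\[
P_a(y)^2\lesssim\frac1{\ell^{d-1}r}\sum_\beta\int_{Q'}\int_0^rP_{a_1}^\beta(y',y_d+s)^2\,ds\,da_1.
\]
If $(a,b)\in Q$, $y'\in Y$, and $0\le s\le r$, then $(y',b-\ip a{y'}+s)\in S_Q$. So the Cauchy--Schwarz inequality in \eqref{E:fubini} gives
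\[
W_r[g,\psi](a,b)^2\lesssim r^2\int_YP_a\big(y',b-\ip a{y'}\big)^2dy'\lesssim e_r(Q)^2.
\]
Together with \eqref{E:scales}, this proves $(a)$.

\smallskip
\emph{Step 4: proof of $(b)$.} For a given $Q'$, the slabs $S_Q$ have bounded overlap. Therefore
\begin{equation}\label{E:sum}
\sum_Qe_r(Q)^2\lesssim\frac r{\ell^{d-1}}\sum_{(g,\psi),\,\beta}\int_{\R^{d-1}}\|P_a^\beta\|_{L^2}^2\,da.
\end{equation}
Let $\Psi$ be the Fourier transform of $\psi^{(|\beta|)}$, so that $|\Psi(s)|\lesssim\min\{1,|s|^d\}$. By \eqref{E:plate},
\[
\widehat{P_a^\beta}(\xi)=\hat g(\xi)\,\widehat{\chi_\beta}\big(w(\xi_da-\xi')\big)\,\Psi(r\xi_d).
\]
For $\xi_d\ne0$, Plancherel's theorem in $\R^{d-1}$ gives
\[
\int\big|\widehat{\chi_\beta}(w(\xi_da-\xi'))\big|^2da\lesssim|w\xi_d|^{1-d},\qquad\int|\hat g(\xi',\xi_d)|^2d\xi'\lesssim\xi_d^{-2}.
\]
The second bound uses the convexity of $L$. Each $g(x',\cdot)$ is a bounded multiple of the indicator function of an interval, so its Fourier transform is $O(1/|\xi_d|)$, and it vanishes for $\|x'\|\ge R$. Since $w=r/\ell$, it follows that
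\[
\int\|P_a^\beta\|_{L^2}^2\,da\lesssim\int_\R\frac{|\Psi(r\xi_d)|^2}{|w\xi_d|^{d-1}\xi_d^2}\,d\xi_d=\ell^{d-1}r\int_\R\frac{|\Psi(s)|^2}{|s|^{d+1}}\,ds\lesssim\ell^{d-1}r.
\]
Thus \eqref{E:sum} is $O(r^2)$. By Minkowski's inequality, $\big(\sum_Qe(Q)^2\big)^{1/2}\lesssim\sum_{r\le\ell}r\le2\ell$.

\smallskip
\emph{Step 5: proof of $(c)$.} By \eqref{E:plate}, $P_a^\beta(y)$ is the mean of an $O(1)$-bounded random variable that costs one oracle call. Its square is the mean of the product of two independent copies. Choosing $a\in Q'$ and $y\in S_Q$ at random as well, we express $e_r(Q)^2$ as the mean of an $O(1)$-bounded variable that can be sampled in constant time.

There are at most $J=1+\log_2(1/\eta)$ values of $r$. By Hoeffding's inequality, $O(J^4\eta^{-4}\ln(1/\tau'))$ samples suffice in the following scheme. Estimate each $e_r(Q)^2$ from $CJ^4\eta^{-4}$ samples, replace a negative estimate by $0$, and add the square roots. Since $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$, the expected total error is at most $\eta/4$ for a large constant $C$. The error thus exceeds $\eta$ with probability at most $1/4$. Take the median of $O(\ln(1/\tau'))$ independent repetitions. Counting the samples for all $J$ values of $r$ gives $(c)$. \qed

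\section{An algorithm for the smallest cap}\label{S:search}

Let $\|q\|\le1/4$, and write $v=v_L$. In each chart, the halfspaces with $q$ on their boundary form the set
\[
\Pi_q=\{(a,\ip{\bar a}q):a\in[-1,1]^{d-1}\}\subset\Omega.
\]
By Lemma~\ref{L:trunc}, $v_K(q)=v(q)$ is the minimum of $F$ on $\Pi_q$, taken over all charts.

\begin{lemma}\label{L:reg}
On the set of $(a,b)\in\Omega$ with $|b|<\frac34\|\bar a\|$, the function $F$ is differentiable, its gradient is $O(1)$-Lipschitz, and $F\asymp\partial_bF\asymp1$.
\end{lemma}

\subsection{The algorithm for general bodies}
If a cube $Q$ of side $\ell$ meets $\Pi_q$, then $\err(Q)\lesssim\ell^2$. This follows from Lemma~\ref{L:reg} when $\ell$ is below a small constant, and it is trivial otherwise. Call a node \emph{terminal} if it is a leaf or if $\ell^2\le\eta$. By \eqref{E:pQ}, there is a constant $C_1$ such that every node meeting $\Pi_q$ satisfies
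\[
\sup_Q|F-p_Q|\le t_Q,\qquad\text{where }t_Q=\begin{cases}C_1\eta,&\text{if $Q$ is terminal},\\C_1\ell^2,&\text{otherwise}.\end{cases}
\]
Let $m_Q$ be the minimum of $p_Q$ on $Q\cap\Pi_q$.

The algorithm works level by level, in all charts at once. It first visits the roots that meet $\Pi_q$. Let $u$ be the least value of $m_Q+t_Q$ among the nodes visited so far. When a level is complete, the algorithm \emph{expands} each visited nonterminal node of that level with $m_Q-t_Q\le u$. To expand a node is to visit those of its children that meet $\Pi_q$. When no node remains, it returns $u$ to within $\eta$.

The numbers $m_Q$ are never computed. A comparison $m_Q\le m_{\widetilde Q}+t$ or $m_Q\le t$ is a fixed first-order formula in $O(1)$ real parameters. By the Tarski--Seidenberg theorem, it can be decided with $O(1)$ operations. We represent $u$ by a node that attains it, and we approximate it only once, at the end, by bisection. The query time is therefore $O(\ln(1/\eta))$ plus a constant for each expanded node.

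\subsection{Analysis: correctness}
We always have $u\ge v(q)$. Fix a point of $\Pi_q$, in some chart, at which $F=v(q)$. Fix a descending chain of nodes containing it, from a root to the first terminal node. Each node of the chain has $m_Q-t_Q\le v(q)\le u$, so the whole chain is visited. Hence $u\le v(q)+2C_1\eta$ at the end.

The same chain shows that $u\le v(q)+2C_1\ell^2$ when a level of side $\ell>\sqrt\eta$ is complete. So every expanded node of side $\ell$ satisfies
\begin{equation}\label{E:active}
\min_{Q\cap\Pi_q}F\le v(q)+4C_1\ell^2.
\end{equation}

\subsection{Analysis: query time}
The set $\Pi_q$ meets $O(\ell^{1-d})$ cubes of side $\ell$. By \eqref{E:count}, the number of visited nodes is at most
\[
\sum_\ell O\big(\min\{\ell^{1-d},\ell^2/\eta^2\}\big)=O\big(\eta^{-2(d-1)/(d+1)}\big).
\]
This is the worst-case bound of Theorem~\ref{T:local}. There are $O(\ln(1/\eta))$ levels, so the average bound follows from the next lemma.

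\begin{lemma}\label{L:avg}
For a dyadic cube $Q$ of side $\ell$, let $A_Q$ be the set of points $q$ with $\|q\|\le1/4$ such that $Q$ meets $\Pi_q$ and \eqref{E:active} holds. Then the sum of $|A_Q|$ over all cubes of side $\ell$ is $O(1)$.
\end{lemma}

\begin{proof}
Fix a chart. The function $h=v^{1/d}$ is concave on $L$. For $z\in\R^d$, let $\pi(z)$ be the point that maximizes
\[
h(y)-\tfrac12\|y-z\|^2\qquad\text{subject to }\|y\|\le1/4.
\]
This is the proximal map of a closed convex function, so $\pi$ is $1$-Lipschitz.

Let $q\in A_Q$, and let $(a,\ip{\bar a}q)\in Q$ attain the minimum in \eqref{E:active}. The function $h_a(y)=F(a,\ip{\bar a}y)^{1/d}$ is concave on $L$ and satisfies $h_a\ge h$. Since $v(q)\gtrsim1$, we also have $h_a(q)\le h(q)+C\ell^2$ for a constant $C$. By Lemma~\ref{L:reg}, the gradient $s=\nabla h_a(q)$ equals $s_d\bar a$ with $s_d\asymp1$. Concavity gives
\[
h(y)\le h(q)+\ip s{y-q}+C\ell^2\qquad(y\in L).
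\]
With $z=q-s$, this is equivalent to
\[
h(y)-\tfrac12\|y-z\|^2\le h(q)-\tfrac12\|q-z\|^2+C\ell^2-\tfrac12\|y-q\|^2.
\]
Taking $y=\pi(z)$, we obtain $\|\pi(z)-q\|\lesssim\ell$.

The point $z$ lies in a ball of constant radius. Fix an $\ell$-net of that ball with $O(\ell^{-d})$ points, and charge the pair $(q,Q)$ to a net point $z_0$ within distance $\ell$ of $z$. Then
\[
q=\pi(z_0)+O(\ell),\qquad s=\pi(z_0)-z_0+O(\ell).
\]
Since $a=s'/s_d$ and $s_d\asymp1$, all pairs charged to $z_0$ have the same $(a,\ip{\bar a}q)$ up to $O(\ell)$. They therefore involve only $O(1)$ cubes $Q$, and their points $q$ lie in a set of volume $O(\ell^d)$. Summing over the net proves the lemma.
\end{proof}

\subsection{The algorithm for centrally symmetric bodies}
In each chart, let $G_0(a)=F(a,\ip{\bar a}q)$. The table supplies values $G(a)=G_0(a)+O(\eta)$ in constant time. Divide $[-1,1]^{d-1}$ into $O(1)$ cubes, so small that $G_0$ varies by at most $1$ on each. Run the algorithm of Lemma~\ref{L:min} for $G$ on each cube of each chart, with a large constant $\Gamma$ and with a constant multiple of $\eta$ as the accuracy. Return the least value found.

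This takes time $O(\ln(1/\eta))$, and the output is at least $v(q)-O(\eta)$. It remains to verify the hypothesis of Lemma~\ref{L:min} on a cube $P_0$ where $G_0$ attains the value $v(q)$.

Define $b_*(a)$ by $|\{x\in K:\ip{\bar a}x\le b_*(a)\}|=v(q)$. Since $v(q)=v_K(q)\le|K|/2$, Lemma~\ref{L:facts}$(d)$ shows that $b_*(a)=-h_{v(q)}(-\bar a)$ is concave. Hence
\[
\phi(a)=\ip{\bar a}q-b_*(a)
\]
is convex. It is nonnegative by the definition of $v_K(q)$.

Let $a\in P_0$ and $b=\ip{\bar a}q$. Then $F(a,b)\le A+1$. By Lemma~\ref{L:trunc}, the bodies $K$ and $L$ agree in $\{\ip{\bar a}x\le b\}$, so $F(a,b_*(a))=v(q)$. Since $F$ is Lipschitz, $G_0(a)-v(q)\lesssim\phi(a)$. Conversely, Lemmas~\ref{L:facts}$(a)$ and~\ref{L:reg} give
\[
G_0(a)-v(q)\gtrsim F(a,b)^{1/d}-F(a,b_*(a))^{1/d}\ge\phi(a)\,\partial_b(F^{1/d})(a,b)\gtrsim\phi(a).
\]
Thus $G_0-v(q)\asymp\phi$ on $P_0$. In particular, $\phi$ is $O(1)$ on $P_0$ and has a zero there. So Lemma~\ref{L:min} applies, and the output is $v(q)+O(\eta)$. This completes the proofs of Theorems~\ref{T:local}, \ref{T:two}, and~\ref{T:main}.

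\section{From exact membership to approximate depth}\label{S:lower}

Let $y_1,\dots,y_n\in\Z^k$ have entries in $[-M,M]$, where $n,M\ge2$. A \emph{cone query} takes $z\in\Z^k$ with entries in $[-M,M]$ and asks whether $\ip{y_i}z\le0$ for all $i$. This is exact polytope membership in homogeneous coordinates.

\begin{theorem}\label{T:red}
Let $d\ge k+3$. There are parameters
\[
N\asymp n^{\frac2{d-k-2}}\ln(nM),\qquad1/\eps\asymp M^4N^{\frac d4+2},
\]
and a randomized construction of a set $K\subset\R^d$ from $y_1,\dots,y_n$ such that, with probability at least $9/10$, the following hold.
\begin{itemize}
\item[$(a)$] $K$ is an open convex body with $\frac9{10}\B\subset K\subset\frac{11}{10}\B$.
\item[$(b)$] Every cone query can be answered with two $\eps$-ADQs for $K$ and $O(1)$ further operations.
\end{itemize}
The construction, and each membership test in $K$, take $O(nN^{C})$ operations, where $C$ is an absolute constant.
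\end{theorem}

\subsection{The reduction}
The hemispherical transform of a function on $\Sp$ is $\mathcal Hf(u)=\int_{\ip u\xi\ge0}f(\xi)\,d\xi$. Let $\omega$ be the volume of the unit ball of $\R^{d-1}$. On spherical harmonics of odd degree $j$, the operator $\omega^{-1}\mathcal H$ acts as multiplication by
\begin{equation}\label{E:mult}
c_j=(-1)^{\frac{j-1}2}\frac{1\cdot3\cdots(j-2)}{(d+1)(d+3)\cdots(d+j-2)},\qquad|c_j|\asymp j^{-d/2},
\end{equation}
with $c_1=1$; see \cite[Section~3.4]{Gr96}.

We first prescribe the central caps of a body while keeping the volumes of its central sections constant. Even and odd parts are handled separately in a similar way in \cite{GRYZ12}.

\begin{lemma}\label{L:body}
There are a constant $c_1>0$ and a smooth semialgebraic function $\Theta$ on $[-c_1,c_1]$ with the following property. If $f$ is odd on $\Sp$ and $\|f\|_{C^2}\le c_1$, then $\Theta\circ f$ is the radial function of an open convex body $K$ with $\frac9{10}\B\subset K\subset\frac{11}{10}\B$. Moreover, for $\|q\|\le1/2$,
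\[
D_K(q)=\frac12+\frac1{|K|}\min_{u\in\Sp}\big(\mathcal Hf(u)-\omega\ip uq\big)+O(\|q\|^2).
\]
\end{lemma}

\begin{proof}
The map $(s,t)\mapsto(s^d-t^d,\ s^{d-1}+t^{d-1})$ is locally invertible at $(1,1)$. By its symmetry, there is a smooth semialgebraic $\Theta$ near $0$ with $\Theta(0)=1$ and
\[
\Theta(t)^d-\Theta(-t)^d=2dt,\qquad\Theta(t)^{d-1}+\Theta(-t)^{d-1}=2.
\]
For small $c_1$, the function $\Theta\circ f$ is $C^2$-close to $1$. So $\partial K$ has positive curvature, $K$ is convex, and the inclusions hold.

Integrate in polar coordinates. The first identity gives $|\{x\in K:\ip ux\ge0\}|=|K|/2+\mathcal Hf(u)$. The second shows that every central hyperplane section of $K$ has volume $\omega$. The volume of the section $\{x\in K:\ip ux=t\}$ is $O(1)$-Lipschitz for $|t|\le1/2$, because its $(d-1)$-th root is concave and bounded for $|t|<9/10$. Hence
\[
|\{x\in K:\ip ux\ge t\}|=|K|/2+\mathcal Hf(u)-\omega t+O(t^2).
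\]
Now set $t=\ip uq$ and minimize over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:red}]
\emph{Step 1: placing the constraints on the sphere.} Choose $2n$ points $w_i^\pm\in\R^{d-k-2}$ of norm at most $1/2$ from a grid of spacing $\asymp n^{-1/(d-k-2)}$. For $p=p_i^\pm=(y_i/(2kM),w_i^\pm)\in\R^{d-2}$, we have $\|p\|\le1$. Put
\[
u_i^\pm=\Big(\frac45\cdot\frac{2p}{1+\|p\|^2},\ \frac45\cdot\frac{1-\|p\|^2}{1+\|p\|^2},\ \frac35\Big)\in\Sp.
\]
These points and their antipodes are $r$-separated, for some $r\le1$ with $r\asymp n^{-1/(d-k-2)}$. For a query $z$, let $\zeta(z)=(z/(2kM),0,\dots,0,1)\in\R^d$. Then $\|\zeta(z)\|\le2$, and
\begin{equation}\label{E:ip}
\ip{u_i^\pm}{\zeta(z)}=\frac35+\frac{2\ip{y_i}z}{5k^2M^2(1+\|p_i^\pm\|^2)}>0.
\end{equation}

Let $\tau=c_2/M^2$, for a small constant $c_2$ to be chosen last. Let $N$ be an odd integer with $N\asymp r^{-2}\ln(nM)$ and $2ne^{-Nr^2/8}\le\tau^2$. In particular, $N^{-1/2}\le r$. For independent uniform signs $\sigma_i$, define the odd polynomial
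\[
g(u)=\sum_{i=1}^n\sigma_i\big(\ip{u_i^+}u^N-\ip{u_i^-}u^N\big)=\sum_{p\in\mathcal P}\ip pu^N,
\]
where $\mathcal P=\{u_i^{\sigma_i},-u_i^{-\sigma_i}:1\le i\le n\}$. Let $\mu(z)=\max_{p\in\mathcal P}\ip p{\zeta(z)}$. By \eqref{E:ip}, this maximum is attained at some $u_i^{\sigma_i}$, and $\mu(o)=3/5$. Whatever the signs,
\begin{equation}\label{E:gap}
\mu(z)\le\frac35\ \text{ if $\ip{y_i}z\le0$ for all $i$},\qquad\mu(z)\ge\frac35+\frac1{5k^2M^2}\ \text{ otherwise}.
\end{equation}

We claim that
\begin{equation}\label{E:max}
\max_{u\in\Sp}\big(g(u)+\tau\ip u{\zeta(z)}\big)=1+\tau\mu(z)+O(\tau^2).
\end{equation}
By separation, for each $u$, all but at most one of the points $p\in\mathcal P$ have $|\ip pu|\le1-r^2/8$. Their total contribution to $g(u)$ is at most $\tau^2$ in absolute value. Taking $u\in\mathcal P$ gives the lower bound in \eqref{E:max}. At a maximizer $u$, we then have $g(u)\ge1/2$. So there is a $p\in\mathcal P$ with $\ip pu>0$ and
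\[
g(u)\le\ip pu^N+\tau^2\le1-\tfrac12\|u-p\|^2+\tau^2.
\]
Also, $\tau\ip u{\zeta(z)}\le\tau\mu(z)+2\tau\|u-p\|$. The sum of the two bounds is at most $1+\tau\mu(z)+3\tau^2$, which proves the claim.

\smallskip
\emph{Step 2: inverting the transform.} Expand $t^N$ in Gegenbauer polynomials and divide the coefficients by the numbers $c_j$. This produces, in $N^{O(1)}$ operations, an odd polynomial $W$ of degree $N$ with $\mathcal H[W(\ip u\cdot)]=\omega\ip u\cdot^N$ for all $u\in\Sp$. Thus
\[
f_0=\sum_i\sigma_i\big(W(\ip{u_i^+}\cdot)-W(\ip{u_i^-}\cdot)\big)
\]
satisfies $\mathcal Hf_0=\omega g$. We show that
\begin{equation}\label{E:C2}
\mathbb E\|f_0\|_{C^2}\lesssim N^{d/4+2}.
\end{equation}

At geodesic distance $\vartheta$ from $\{u,-u\}$, the derivatives of $\ip u\cdot^N$ of a fixed order $j$ are $O(N^{j/2}e^{-N\vartheta^2/4})$. Hence the Sobolev norms on $\Sp$ satisfy $\|\ip u\cdot^N\|_{H^s}^2\lesssim N^{s-(d-1)/2}$, first for fixed integers $s\ge0$ and then, by interpolation, for fixed real $s\ge0$.

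Let $\Delta$ be the spherical Laplacian, and define the polynomial $Z$ by $(1-\Delta)^2W(\ip u\cdot)=Z(\ip u\cdot)$. By \eqref{E:mult},
\[
\|Z(\ip\xi\cdot)\|_{H^j}^2\lesssim N^{j+4+d/2-(d-1)/2}\qquad(\xi\in\Sp,\ 0\le j\le d).
\]
Apply the scaled Sobolev inequality to $Z(\ip\xi\cdot)$ on the disjoint caps of radius $N^{-1/2}/3$ centered at the points $u_i^\pm$. This gives, for every $\xi$,
\[
\sum_{i,\pm}Z(\ip\xi{u_i^\pm})^2\lesssim N^{(d-1)/2}\sum_{j=0}^dN^{-j}\|Z(\ip\xi\cdot)\|_{H^j}^2\lesssim N^{d/2+4}.
\]
By Khintchine's inequality, $\mathbb E|(1-\Delta)^2f_0(\xi)|^d\lesssim N^{d(d/4+2)}$. Elliptic regularity and the Sobolev embedding give $\|f_0\|_{C^2}\lesssim\|(1-\Delta)^2f_0\|_{L^d}$. Integrating over $\xi$ yields \eqref{E:C2}.

\smallskip
\emph{Step 3: reading off the answer.} Let $\lambda$ be a small constant times $N^{-d/4-2}$. By Markov's inequality, $f=-\lambda f_0$ satisfies the hypothesis of Lemma~\ref{L:body} with probability at least $9/10$. Let $K$ be the resulting body. A point $x\ne o$ lies in $K$ if and only if $\|x\|<\Theta(f(x/\|x\|))$. Once $f$ has been evaluated, in $O(nN)$ operations, this is a fixed semialgebraic condition.

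Put $q(z)=\lambda\tau\zeta(z)$ and $\eps=\lambda\tau^2$. By Lemma~\ref{L:body} and \eqref{E:max},
\[
D_K(q(z))=\frac12-\frac{\omega\lambda}{|K|}\big(1+\tau\mu(z)\big)+O(\eps).
\]
So there is a constant $C_2$, independent of $c_2$, such that the answers to the two $\eps$-ADQs satisfy
\[
\Big|\mathfrak D(q(o))-\mathfrak D(q(z))-\frac{\omega\eps}{|K|\tau}\Big(\mu(z)-\frac35\Big)\Big|\le C_2\eps.
\]
By \eqref{E:gap}, if $c_2$ is small enough, the answer to the cone query is ``Yes'' exactly when $\mathfrak D(q(o))-\mathfrak D(q(z))\le C_2\eps$.
\end{proof}

\subsection{The conditional lower bound}
Saha, Xu, and Ye \cite{SXY26}, building on Williams \cite{Wi18} and Chen \cite{Ch20}, encode orthogonal vectors by integer vectors of constant dimension. We need the following form of their result, which is derived from \cite[Lemma~3.1]{SXY26} in the appendix.

\begin{lemma}\label{L:OV}
For all $c,\nu>0$, there is a $k$ such that the following holds for large $n$. Given two sets $S,S'$ of $n$ vectors in $\{0,1\}^{\lceil c\log_2n\rceil}$, one can compute in time $n^{1+\nu+o(1)}$ a vector $y(x)\in\Z^k$ for each $x\in S$, and a list of at most $n^\nu$ vectors of $\Z^k$ for each $x'\in S'$. All entries lie in $[-n^\nu,n^\nu]$. The vectors $x$ and $x'$ are orthogonal if and only if $\ip{y(x)}z>0$ for some $z$ in the list of $x'$.
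\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
We may assume that $\gamma\le1$. Put $s=1/(C_0+2)$ and $\nu=s\gamma/64$. Let $c$ be the constant that OVH supplies for the running time $O(n^{2-s\gamma/8})$, and let $k$ be given by Lemma~\ref{L:OV}.

Split $S$ into $O(n/m)$ groups of size $m=\lceil n^s\rceil$, repeating vectors if necessary. Apply Theorem~\ref{T:red} to the vectors $y(x)$ of each group, with $M=\lceil n^\nu\rceil$. If $d$ is large enough in terms of $k$ and $\gamma$, then $1/\eps=O(m^{1/2+\gamma/8})$, and the construction and each oracle call cost $O(m^2)$. The bodies become well rounded after scaling by $1/3$.

Suppose that a data structure as in the statement exists in such a dimension. Then each group is preprocessed in time $O(m^{C_0+2})=O(n)$. A cone query takes time
\[
O\big(m^{(2-\gamma)(1/2+\gamma/8)}\big)=O(m^{1-\gamma/4}),
\]
and its answer is correct with probability at least $\frac9{10}\cdot\frac23=\frac35$. We stop any run that exceeds these time bounds, which may happen if the set $K$ is not convex. We use $O(\ln n)$ independent copies and take majority votes. With probability at least $2/3$, all the answers that we need are then correct.

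Now submit each of the at most $n^{1+\nu}$ listed vectors to each group. An orthogonal pair exists if and only if some answer is ``No.'' The total time is
\[
n^{1+\nu+o(1)}+O\big((n^{2-s}+n^{2+\nu-s\gamma/4})\ln n\big)=O(n^{2-s\gamma/8}),
\]
which contradicts OVH.
\end{proof}

\section*{Appendix: Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{L:norm}]
Assume that $x\neq y$, and let $a,b$ be as in the definition of $d_K$. Put $t_1=\|y-x\|/\|x-a\|$ and $t_2=\|y-x\|/\|x-b\|$. Then $t=\max\{t_1,t_2\}$ and $2d_K(x,y)=\ln\frac{1+t_1}{1-t_2}$, which gives both bounds on $d_K$.

Now let $t<1$, and write $y=x+th$, where $x\pm h\in\overline K$. If $x\pm w\in K$, then
\[
y\pm(1-t)w=(1-t)(x\pm w)+t(x+h)\in K.
\]
If $y\pm w\in K$, then
\[
x\pm\frac w{1+t}=\frac{(y\pm w)+t(x-h)}{1+t}\in K.
\]
These two statements give the comparison of the norms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:min}]
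Let $I=[-1,1]^k$, and let $1/\kappa$ be a large constant integer. The algorithm keeps a polytope $P\subset P_0$, initially $P_0$, and repeats the following round.

Find a simplex of largest volume spanned by vertices of $P$. The $(k+2)$-fold dilate of this simplex about its centroid contains $P$. We thus obtain affine coordinates in which $2I\subset P\subset\rho I$, for a constant $\rho$. In these coordinates, evaluate $G$ on $Z=P\cap\kappa\Z^k$. Let $m$ be the minimum of $G$ on $Z$, and let $m'$ be its maximum on the vertices of $I$. Put
\[
Z'=\{z\in Z:G(z)\le m+8\Gamma^2\kappa(m'-m)\},
\]
and replace $P$ by $P_0\cap(1-\kappa)^{-1}\conv Z'$.

Since $\#Z=O(1)$, every polytope that occurs has $O(1)$ vertices, and a round takes constant time. The algorithm stops after $O(\ln(1/\eta))$ rounds, or earlier if $P$ has empty interior.

Now assume the hypothesis on $G$, and let $S=\{\phi\le\eta\}$. By convexity, $|S|\ge(\eta/\Gamma)^k|P_0|$. Consider a round that starts with $S\subset P$. Let $\Delta=\max_I\phi$, attained at a vertex $y_0$ of $I$. For each $s\in S$, the cube $(1-\kappa)s+\kappa I$ lies in $P$, and $\phi\le\eta+\kappa\Delta$ on it. This cube contains a grid cell that contains $(1-\kappa)s$. If $\kappa\Delta\le\eta$, the vertices of that cell show that $m\le v+3\Gamma\eta$, and we are done.

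Otherwise, $\eta<\kappa\Delta$. The vertices of these cells then satisfy $G\le v+3\Gamma\kappa\Delta$. For small $\kappa$, we obtain
\[
v-\kappa\Delta\le m\le v+3\Gamma\kappa\Delta,\qquad\frac\Delta{2\Gamma}\le m'-m\le2\Gamma\Delta.
\]
So the threshold defining $Z'$ is at least $v+3\Gamma\kappa\Delta$. Hence $(1-\kappa)S\subset\conv Z'$, and the new polytope contains $S$.

On the other hand, on $Z'$ we have
\[
\phi\le\Gamma(G-v+\eta)\le20\Gamma^4\kappa\Delta<\Delta.
\]
Thus $y_0\notin\conv Z'$. So $\conv Z'$ misses half of the cube $y_0+I\subset P$, and $|\conv Z'|\le(1-\rho^{-k}/2)|P|$. For small $\kappa$, the new polytope has volume at most $(1-\rho^{-k}/4)|P|$. In view of the lower bound on $|S|$, the case $\kappa\Delta\le\eta$ must occur within $O(\ln(1/\eta))$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:reg}]
The hyperplane $\{\ip{\bar a}x=b\}$ contains a point $z\in\frac34\B$, and $z+\frac14\B\subset L$. Let
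\[
\Sigma=\{x':(x',b-\ip a{x'})\in L\}.
\]
The hyperplane meets $\partial L$ in a set of $(d-1)$-dimensional measure zero. Writing $F$ as an integral over vertical lines and using dominated convergence, we find that $\nabla F(a,b)=\int_\Sigma(-x',1)\,dx'$. The ball about $z$ shows that $F\asymp1$ and $\partial_bF=|\Sigma|\asymp1$.

Let $\Sigma_1$ correspond to a second such parameter, at distance $h$ from $(a,b)$. Put $t=5(R+1)h$. We may assume that $0<t<1$. If $x\in L$ lies on the first hyperplane, then $L$ contains the ball of radius $t/4$ about $(1-t)x+tz$. Over the projection of $L$, the two hyperplanes are at vertical distance at most $(R+1)h<t/4$. Hence $(1-t)\Sigma+tz'\subset\Sigma\cap\Sigma_1$, and $|\Sigma\setminus\Sigma_1|\lesssim h$. By symmetry, $|\Sigma_1\setminus\Sigma|\lesssim h$. So the two gradients differ by $O(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:OV}]
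By \cite[Lemma~3.1]{SXY26}, there are absolute constants $K_0,L_0,w_0$ with the following property. For integers $b\ge1$ and $L\ge L_0$, put $B=\lceil L^{K_0b\sqrt L}\rceil$. Then there are maps $\alpha,\beta:\{0,1\}^b\to\{0,\dots,B-1\}^{w_0}$ such that, for $x,x'\in\{0,1\}^{bL}$ split into $L$ blocks $x_i,x_i'$ of length $b$, the number
\[
\sum_{i=1}^L\ip{\alpha(x_i)}{\beta(x_i')}
\]
is at most $B$, and its value determines whether $x$ and $x'$ are orthogonal.

Take $L$ to be a large constant, and let $b=\lceil\frac12\log_2\log_2n\rceil$. There are $B^{2w_02^b}=n^{o(1)}$ candidate pairs of maps, and each can be tested in polylogarithmic time. So exhaustive search finds $\alpha$, $\beta$, and the set of values taken on orthogonal pairs, in time $n^{o(1)}$.

We pass to long vectors by Chinese remaindering, as in \cite{Ch20}. Pad each input vector with zeros and cut it into $m=\lceil\lceil c\log_2n\rceil/(bL)\rceil$ pieces of length $bL$. Encode each piece, block by block, as a vector in $\Z^{w_0L}$. For large $n$, we have $m\le\log_2n\le B$, so there are distinct primes $p_1,\dots,p_m\in(B,B^2]$. Their product satisfies
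\[
P\le B^{2m}\le n^{O(c\ln L/\sqrt L)+o(1)}.
\]
For $x\in S$, let $\mathbf a\in\{0,\dots,P-1\}^{w_0L}$ be congruent modulo each $p_j$ to the $\alpha$-code of the $j$-th piece of $x$. Define $\mathbf b$ from $x'\in S'$ in the same way, using $\beta$. The residue of $\ip{\mathbf a}{\mathbf b}$ modulo $p_j$ tells whether the $j$-th pieces are orthogonal. Hence $x$ and $x'$ are orthogonal exactly when $\ip{\mathbf a}{\mathbf b}$ lies in a set $V\subset\{0,\dots,w_0LP^2\}$, which can be listed by testing each integer in this range.

Put $y(x)=(\mathbf a\otimes\mathbf a,\ \mathbf a,\ 1)$. Let the list of $x'$ consist of the vectors $z_t=(-\mathbf b\otimes\mathbf b,\ 2t\mathbf b,\ 1-t^2)$ with $t\in V$. Then
\[
\ip{y(x)}{z_t}=1-(\ip{\mathbf a}{\mathbf b}-t)^2,
\]
which is positive if and only if $\ip{\mathbf a}{\mathbf b}=t$. The entries and the list lengths are $O(L^2P^4)$. This is at most $n^\nu$ if $L$ is large enough in terms of $c$ and $\nu$, and $n$ is large.
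\end{proof}

\end{document}
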